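# Fleet Sizing in Two-Company Blotto Ride-Hailing Markets Can Simulate Every Bimatrix Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ride-hailing companies that split given fleets among regions, competing in lottery contests with customer abandonment and regional charging costs, are known to have a unique Nash equilibrium. We study the decision that comes first: the companies simultaneously choose their fleet sizes, at a constant cost per vehicle, and then split them. Although each company picks a single number, this game can simulate every bimatrix game. Given an $n\times n$ game and a tolerance $\delta$, we construct a city with $\mathrm{poly}(n/\delta)$ regions, served by two companies with different costs per vehicle. Its equilibria at an inverse-polynomial accuracy encode only $\delta$-equilibria of the given game, and they encode all of its exact equilibria. Consequently, computing equilibrium fleets to inverse-polynomial accuracy is PPAD-complete for polynomially bounded data, and the companies may have to randomize over arbitrarily many fleet sizes. For identical companies and two regions with a common charging cost, we show that no pure equilibrium exists when one region is profitable and the other is only barely so. A numerical example illustrates this failure.

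## I. Introduction

A ride-hailing company that enters a city must decide how many vehicles to operate and where to place them. Maljkovic, Nilsson and Geroliminis [1] modeled the second decision as a Blotto game in which some customers abandon their requests and charging costs vary between regions. They proved that two companies with given fleets have a unique Nash equilibrium (NE). They also observed numerically that a company has a best fleet size against a fixed opponent, and left fleet-size optimization for future work. Since the allocation stage is so well behaved, one might expect fleet sizing to be an ordinary duopoly problem with one variable per company.

The allocation model was extended to many players in [2], and the effect of exogenous fleet sizes in a related model is explored in [3]. Other forms of commitment in Blotto-type games are studied in [4], [5]. The timing that we use, and the idea that committing to a total quantity shifts the rival's sales between markets, go back to Anderson and Fischer [6]. Failures of pure equilibrium are familiar from other capacity games; see [7] for symmetric equilibria under uncertain demand. Computational hardness is known for Tullock contests with many contestants [8], discrete multiplayer Blotto games [9], [10], and network Cournot games [11]. These are one-stage games, in which many players or high-dimensional strategies carry the hard instance.

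Our main result, Theorem 1, is that fleet sizing with only two companies can simulate any bimatrix game to any prescribed tolerance. It uses the profit functions of [1] unchanged, together with a constant acquisition cost per vehicle that differs between the companies. Finding equilibrium fleets to inverse-polynomial accuracy is therefore PPAD-complete when the data are written in unary. To our knowledge, this is the first such result for a duopoly that chooses total quantities before dividing them among markets. For identical companies, Theorem 2 shows that two regions with the same charging cost can already rule out pure equilibria.

The mechanism is that a company gains whenever its fleet size diverts rival vehicles from a lucrative downtown to a marginal suburb. Each suburb thus adds a kink to the profit functions, and its charging cost sets the direction of the kink. Four directions suffice to write arbitrary payoff matrices into the game. We borrow two general devices: expanding payoffs around a baseline, as in [11], and fixing averages by a matching-pennies interaction, as in [12], [13].

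Section II states the model. Section III proves the general result and then treats two regions. Section IV gives an example, and Section V discusses limitations and open questions.

*Notation:* We write $s_+=\max\{s,0\}$ and $[n]=\{1,\dots,n\}$. The opponent of company $i$ is $-i$. Unlabeled norms are maximum norms, and $O(\cdot)$ hides only absolute constants.

## II. Problem statement

A *city* is a finite set $\mathcal J$ of regions. Region $j$ has a profit potential $\beta_j>0$, an abandonment parameter $\varepsilon_j>0$, and a charging cost $c_j>0$ per vehicle. In [1], $\beta_j$ and $c_j$ are denoted by $\beta^m_j$ and $\beta^c_j$.

**Allocation stage:** Given fleets $X=(X_a,X_b)$, company $i\in\{a,b\}$ chooses $x^i\in\mathbb R^{\mathcal J}_{\ge0}$ with $\sum_jx^i_j=X_i$ to maximize

$$u_i(x)=\sum_{j\in\mathcal J}x^i_j\Big(\frac{\beta_j}{t_j}-c_j\Big),\qquad t_j=x^a_j+x^b_j+\varepsilon_j. \tag{1}$$

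This game has a unique NE $\bar x(X)$ [1, Th. 1]. Randomization plays no role at this stage, because $u_i$ is strictly concave in $x^i$.

**Fleet stage:** The companies first choose $X_a$ and $X_b$ simultaneously, paying $k_i\ge0$ per vehicle. Both fleets are then observed, so company $i$ earns

$$\Pi_i(X)=u_i(\bar x(X))-k_iX_i .$$

A fleet of size at least $L=\sum_j\beta_j/(\min_ik_i+\min_jc_j)$ earns less than the empty fleet. We therefore take $X_i\in[0,L]$.

**Definition 1.** A pair $(P_a,P_b)$ of probability distributions on $[0,L]$ is an *$\eta$-equilibrium* if, for both $i$, every fleet in the support of $P_i$ earns within $\eta$ of the best profit attainable against $P_{-i}$. It is a *weak $\eta$-equilibrium* if this holds on average over $P_i$.

We use the same terms for other games. For $\eta=0$, these pairs describe the subgame perfect equilibria of the two-stage game.

If each company chose its fleet and allocation at once, the game would separate into independent one-region contests. The difficulties below arise because fleets are fixed and observed first.

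## III. Characterizing the equilibrium fleets

Put $p_j=\beta_j/t_j-c_j$ and $w_j=t_j^2/\beta_j$. The marginal profit of company $i$ in region $j$ is $g^i_j=p_j-x^i_j/w_j$. When both fleets are positive, the KKT conditions of the allocation stage are

$$x^i_j=w_j(p_j-\lambda_i)_+ , \tag{2}$$

where $\lambda_i$ is the shadow value of a vehicle. The Jacobian of $-(g^a_j,g^b_j)$ is

$$\frac{\beta_j}{t_j^3}\begin{bmatrix}2(x^b_j+\varepsilon_j)&x^b_j+\varepsilon_j-x^a_j\\ x^a_j+\varepsilon_j-x^b_j&2(x^a_j+\varepsilon_j)\end{bmatrix}. \tag{3}$$

Its symmetric part is at least $(\beta_j\varepsilon_j/t_j^3)I$, so $-g$ is strongly monotone on bounded sets. In particular, the allocation in region $j$ is the unique equilibrium of the one-region contest without fleet constraints and with unit costs $c_j+\lambda_i$.

**Lemma 1.** Let $m_0=\min_j\beta_j\varepsilon_j/(2L+\varepsilon_j)^3$ and $g_0=\max_j(\beta_j/\varepsilon_j+c_j)$. For $X,X'\in[0,L]^2$,

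$$m_0\|\bar x(X)-\bar x(X')\|_2^2\le2g_0\|X-X'\|_1 .$$

Hence the profits $\Pi_i$ are continuous, and the fleet game has a mixed equilibrium.

*Proof.* Write $x=\bar x(X)$ and $x'=\bar x(X')$. Some allocation feasible for $X$ is within $\|X-X'\|_1$ of $x'$ in the $1$-norm. The equilibrium conditions at $x$ therefore give $g(x)^T(x'-x)\le g_0\|X-X'\|_1$. Add the same inequality with $x$ and $x'$ exchanged, and use strong monotonicity. Existence follows because continuous games on compact intervals have mixed equilibria [14]. ∎

### A. General characterization

All cities in this subsection contain a *downtown*, region $0$, with

$$\beta_0=256,\qquad\varepsilon_0=4,\qquad c_0=39/2 .$$

Let $R_i(z)=256z_i/(z_a+z_b+4)$ be the downtown revenue. At $X^*=(3,1)$,

$$\nabla R_a=(20,-12),\qquad\nabla R_b=(-4,28), \tag{4}$$

and the matrix (3) equals $\begin{bmatrix}5&1\\3&7\end{bmatrix}$. Thus $X^*$ is the equilibrium of the downtown alone when the acquisition costs are $k^*=(1/2,17/2)$.

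The other regions are small *suburbs*. A cheap suburb can be used to park many vehicles, however small its demand is. We first show that this creates no distant equilibria.

**Lemma 2.** For every $\rho_1>0$ there is $\rho_2>0$ with the following property. Suppose that the suburbs have total profit potential at most $\rho_2$, that their smallest charging cost is $\underline c=3/26$, and that $\|k-k^*\|\le\rho_2$. Then:

1. Every $\rho_2$-equilibrium is supported within $\rho_1$ of $X^*$.
2. If $P_{-i}$ is supported within $\rho_2$ of $X^*_{-i}$, every best response of company $i$ is within $\rho_1$ of $X^*_i$.

*Proof.* For small $\rho_2$ we have $L\le600$, so we may work on $[0,600]^2$. Consider a limit game with $k=k^*$, in which company $i$ places $z_i\in[0,X_i]$ downtown and parks the rest. Its operating profit is

$$R_i(z)-c_0z_i-\underline c\,(X_i-z_i). \tag{5}$$

By (3), this allocation game has a unique equilibrium. Denote the resulting fleet-stage profits, which are continuous, by $\Pi^0_i$.

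In the actual city, a company can guarantee (5) for any $z_i$, given the rival's downtown allocation. It earns at most (5), evaluated at its actual downtown allocation, plus $\rho_2$. Hence, as $\rho_2\to0$ and $X$ converges, every limit of downtown allocations is the equilibrium of (5). It follows that $\Pi_i\to\Pi^0_i$ uniformly.

We now solve the limit game. The downtown best response at unit cost $K$ is

$$\mathrm{br}_K(s)=\big(16\sqrt{(s+4)/K}-s-4\big)_+ .$$

For $K\ge16$, it is nonincreasing on $s\ge0$ with Lipschitz constant below $1$. With $K_0=c_0-\underline c=252/13$, the allocation equilibrium satisfies $z_i=\min\{X_i,\mathrm{br}_{K_0}(z_{-i})\}$. Direct evaluation gives

$$\mathrm{br}_{K_0}(0)<3.27,\quad \mathrm{br}_{K_0}(3.27)>2.5,\quad \mathrm{br}_{K_0}(1.1)>3,\quad \mathrm{br}_{28}(0)<2.1 .$$

Fix $X_a$. Company $b$ parks exactly when $X_b$ exceeds a threshold, which lies in $(2.5,3.27)$, and its profit decreases strictly from there on. Below the threshold,

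$$\Pi^0_b=\max\Big\{R_b(X),\ \frac{16\sqrt{K_0}\,X_b}{\sqrt{X_b+4}}\Big\}-28X_b ,$$

where the second branch applies when $a$ parks. Both branches are strictly concave in $X_b$. The first peaks at $\mathrm{br}_{28}(X_a)$. The second peaks in $(1,1.1)$, since its derivative $8\sqrt{K_0}(X_b+8)(X_b+4)^{-3/2}-28$ changes sign there. Thus $\Pi^0_b$ increases strictly below both peaks and decreases strictly above both.

In particular, $b$ never chooses $X_b>2.1$ in equilibrium. Against $X_b\le2.1$, the profit $\Pi^0_a$ is strictly single-peaked, with its peak at $\mathrm{br}_{20}(X_b)$.

Let $a^-,a^+$ and $b^-,b^+$ be the extremes of the supports of a mixed equilibrium. The above gives

$$\mathrm{br}_{20}(b^+)\le a^-\le a^+\le\mathrm{br}_{20}(b^-),$$
$$\min\{\mathrm{br}_{28}(a^+),1\}\le b^-\le b^+\le\max\{\mathrm{br}_{28}(a^-),1.1\}.$$

The map $T=\mathrm{br}_{28}\circ\mathrm{br}_{20}$ is a nondecreasing contraction with $T(1)=1$. Therefore $b^-\ge1$, $a^+\le3$ and $b^+\le1.1$. Nobody parks on $[0,3]\times[0,1.1]$, so in fact $b^+\le\mathrm{br}_{28}(a^-)\le T(b^+)$, which gives $b^+\le1$. Hence $X^*$ is the only mixed equilibrium. The same description shows that $X_i^*$ is the unique best response to $X_{-i}^*$.

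Finally, consider any sequence of instances with $\rho_2\to0$. By weak compactness and uniform convergence, their $\rho_2$-equilibria converge weakly to $X^*$. Any $\rho_2$-best response to a distribution converging to $X^*_{-i}$ converges to $X^*_i$. This proves both claims. ∎

We use four types of suburbs.

| Type | $\tau$ | $\mu$ | Charging cost $\mu-1/2$ |
|---|---|---|---|
| 1 | $14$ | $8/13$ | $3/26$ |
| 2 | $2$ | $8$ | $15/2$ |
| 3 | $6/5$ | $40$ | $79/2$ |
| 4 | $1$ | $8$ | $15/2$ |

For types 1–3 we have $(\tau-1)\mu=8$. Given a scale $h>0$, a suburb of *size* $\omega_j>0$ and *offset* $\theta_j$ has

$$\varepsilon_j=h\omega_j,\qquad\beta_j=\frac{h\omega_j\tau^2\mu}{1+h\theta_j}.$$

At shadow values $k^*$, company $b$ is on the verge of entering suburbs of types 1–3, and company $a$ is on the verge of entering those of type 4. We take $k=k^*+h(\kappa_a,\kappa_b)$ and describe fleets by local coordinates $y=(y_a,y_b)$:

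$$X(y)=(3+S^0+hy_a,\ 1+hy_b),\qquad S^0=h\sum_{j\ne0}\omega_j(\tau_j-1).$$

The next lemma shows which local games can be produced.

**Lemma 3.** Let $F_1,\dots,F_4$ be convex piecewise linear functions on $\mathbb R$ with finitely many breakpoints, and set

$$\begin{aligned}V_a(y)&=-\tfrac52y_a^2-y_ay_b+F_1(y_a)+F_2(y_a-3y_b),\\ V_b(y)&=-\tfrac72y_b^2-3y_ay_b-F_3(y_b)+F_4(5y_a+y_b).\end{aligned}\tag{6}$$

One can choose $\kappa_a,\kappa_b$, and one suburb of type $\ell$ for each breakpoint of $F_\ell$, independently of $h$, so that the following holds. Let $M\ge1$ bound $\sum_j\omega_j$, all $|\theta_j|$, and both $|\kappa_i|$. There are functions $\psi_i$ such that

$$\big|\Pi_i(X(y))-\psi_i(y_{-i})-h^2V_i(y)\big|\le Ch^3r^3 \tag{7}$$

whenever $\|y\|\le r$ and $M\le r\le\rho/h$. Here $C,\rho>0$ are absolute constants.

*Proof.* We first expand the profits for arbitrary sizes and offsets. Let $S_i$ be the number of vehicles that company $i$ places in the suburbs.

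*Shadow values.* For small $\rho$, (3) shows that both downtown marginal profits decrease in both arguments on $[0,X_a]\times[0,X_b]$. Thus $\lambda_i\ge k_i^*-O(\rho)\ge1/4$. If $x^i_j>0$, then $c_j+\lambda_i\le\beta_j/t_j$, so $x^i_j\le4\beta_j$. Hence $S_i=O(Mh)$, both companies serve the downtown, and $\lambda=k^*+O(hr)$.

*Suburban allocations.* The pair $\xi=(x^a_j,x^b_j)/\varepsilon_j$ is the equilibrium of the contest with payoffs

$$\frac{\xi^i}{1+\xi^a+\xi^b}-\nu_i\xi^i,\qquad\nu_i=\frac{(c_j+\lambda_i)(1+h\theta_j)}{\tau^2\mu}.$$

For types 1–3, write $\nu=(\tau^{-2},\tau^{-1})+d\nu$, where $d\nu=O(hr)$. If $b$ plays a small amount $s$, the best response of $a$ is $t(s)-1-s$, with $t(s)=\sqrt{(1+s)/\nu_a}$. The marginal profit of $b$ is then $(t(s)-s)/t(s)^2-\nu_b$. It vanishes at $s=0$, $d\nu=0$, where its derivatives in $s,\nu_a,\nu_b$ are

$$-\frac{\tau+2}{2\tau^2},\qquad\frac\tau2,\qquad-1 .$$

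By the implicit function theorem it has a smooth root in $s$, and $\xi^b$ is the positive part of that root. Therefore

$$\begin{aligned}\xi^b&=\frac{\tau^2}{\tau+2}(\tau\,d\nu_a-2\,d\nu_b)_++O(h^2r^2),\\ \xi^a&=\tau-1-\frac{\tau^3}2d\nu_a+\Big(\frac\tau2-1\Big)\xi^b+O(h^2r^2).\end{aligned}\tag{8}$$

For type 4, $\nu=(1,2)+O(hr)$, so $\xi^b=0$ and $\xi^a=(\nu_a^{-1/2}-1)_+$.

These formulas show that $S_a-S^0$ and $S_b$ are $O(Mh^2r)=O(h^2r^2)$. The downtown allocation is therefore $X^*+hy+O(h^2r^2)$, and (3) gives

$$\lambda=k^*-h(5y_a+y_b,\ 3y_a+7y_b)+O(h^2r^2). \tag{9}$$

*Profits.* Charge each vehicle its reference cost $k_i^*$ in the region where it operates. The remaining acquisition cost is $h^2\kappa_iy_i$ plus a constant. By (4) and Taylor's theorem, the net downtown profits of $a$ and $b$ are

$$-h^2\big(\tfrac52y_a^2+y_ay_b\big)+12S_b\quad\text{and}\quad-h^2\big(\tfrac72y_b^2+3y_ay_b\big)+4(S_a-S^0),$$

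up to functions of the opponent's coordinate and errors $O(h^3r^3)$.

In a suburb of types 1–3, the net profit of $a$ per unit of $\varepsilon_j$ has gradient $(0,-8)+O(Mh)$ at $\xi=(\tau-1,0)$. For type 4, its derivative in $\xi^a$ at $\xi=0$ is $O(Mh)$, and $\xi^b=0$. So the suburbs give $a$ a constant plus $-8S_b+O(h^3r^3)$. They give $b$ only $O(h^3r^3)$, because both $\xi^b$ and the net margin of $b$ are $O(hr)$ wherever $b$ is present.

In total, each company gains $4$ per rival vehicle diverted to the suburbs. Substitute (9) into (8). A suburb of types 1–3 contributes to $\Pi_a/h^2$ and $\Pi_b/h^2$, respectively,

$$\Gamma_j=\frac{4\omega_j}{(\tau+2)\mu}\big((6-5\tau)y_a+(14-\tau)y_b-\tau\mu\theta_j\big)_+$$

and

$$\Big(\frac\tau2-1\Big)\Gamma_j+\frac{2\tau\omega_j}\mu(5y_a+y_b-\mu\theta_j).$$

A suburb of type 4 contributes $0$ and $\frac{\omega_j}4(5y_a+y_b-8\theta_j)_+$.

*Choice of suburbs.* For types 1, 2 and 3, the linear form inside $\Gamma_j$ is $-64y_a$, $-4(y_a-3y_b)$ and $\frac{64}5y_b$. The factor $\tau/2-1$ is $6$, $0$ and $-2/5$. Discard affine terms and terms that depend only on the opponent. Then:

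- type 1 gives $a$ a convex kink in $y_a$;
- type 2 gives $a$ a convex kink in $y_a-3y_b$;
- type 3 gives $b$ a concave kink in $y_b$;
- type 4 gives $b$ a convex kink in $5y_a+y_b$.

Choose each size and offset to match a slope jump and breakpoint of $F_\ell$. They are fixed rational multiples of these two numbers. Finally, choose $\kappa_i$ to match the remaining linear term in $y_i$. ∎

We next encode a bimatrix game in (6). Let $A,B\in[0,1]^{n\times n}$, let $1/\delta$ be a positive integer, and put

$$H=10^{-4},\qquad\gamma=\frac H{1000n^2},\qquad\zeta=\frac{\gamma\delta}{10^4n^2}.$$

Round the entries of $A,B$ down to multiples of $\zeta$, obtaining $\tilde A,\tilde B$. Define the even $C^1$ function

$$\varphi(s)=\begin{cases}1,&|s|\le1/4,\\1-32(|s|-1/4)^2,&1/4\le|s|\le3/8,\\32(1/2-|s|)_+^2,&|s|\ge3/8,\end{cases}$$

which satisfies $|\varphi''|\le64$ almost everywhere.

Row $l$ is represented by the two *sites* $y_a=\pm7nl$, and column $l'$ by the two sites $y_b=\pm l'$. A *cell* is the open interval of radius $1/24$ around a site. Let $s_a,s_b$ range over the sites, with labels $l,l'$, and define

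$$\begin{aligned}f_1(s)&=H\sum_{s_a}\varphi(12(s-s_a))-2(|s|-7n^2-1)_+^2,\\ f_2(s)&=\gamma\sum_{s_a,s_b}\tilde A_{ll'}\,\varphi(s-s_a+3s_b),\\ f_3(s)&=H\sum_{s_b}\varphi(12(s-s_b)),\\ f_4(s)&=\gamma\sum_{s_a,s_b}\tilde B_{ll'}\,\varphi(s-5s_a-s_b).\end{aligned}$$

The integers $s_a-3s_b$ are distinct for distinct pairs of sites, and so are the integers $5s_a+s_b$. Hence $0\le f_2,f_4\le\gamma$. Moreover, when $y_a$ and $y_b$ lie in cells labeled $l$ and $l'$,

$$f_2(y_a-3y_b)=\gamma\tilde A_{ll'},\qquad f_4(5y_a+y_b)=\gamma\tilde B_{ll'}. \tag{10}$$

Each of the four sums has second derivative at most $1$ in absolute value. Therefore

$$G_1=2s^2+f_1,\quad G_2=\tfrac12s^2+f_2,\quad G_3=\tfrac12s^2-f_3,\quad G_4=4s^2+f_4$$

are convex, with second derivatives at most $9$.

Let $N=200n^2$. Interpolate $G_\ell$ linearly on the grid of mesh $\zeta$ in $[-N,N]$, and extend the outermost chords to obtain $\hat G_\ell$. Then $\hat G_\ell\le G_\ell+\zeta$ everywhere, and $|\hat G_\ell-G_\ell|\le\zeta$ on $[-N,N]$. Let $L_0=O(n^2)$ be an integer, at least $2$, that bounds the sum of their Lipschitz constants. In (6), take $F_\ell=\hat G_\ell$ for $\ell\ne3$ and

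$$F_3(s)=\hat G_3(s)+\Lambda(|s|-n-1)_+,\qquad\Lambda=(3L_0+2)(n+2).$$

With $G_\ell$ in place of $\hat G_\ell$, the squares of each player's own coordinate cancel. Up to a function of the opponent's coordinate, the payoffs become

$$\begin{aligned}W_a&=-4y_ay_b+f_1(y_a)+f_2(y_a-3y_b),\\ W_b&=37y_ay_b+f_3(y_b)-\Lambda(|y_b|-n-1)_++f_4(5y_a+y_b).\end{aligned}$$

Thus, modulo functions of the opponent's coordinate:

- $|V_i-W_i|\le2\zeta$ on the box $\mathcal B=[-30n^2,30n^2]\times[-n-2,n+2]$;
- $V_a\le W_a+2\zeta$ everywhere;
- $V_b\le W_b+2\zeta$ whenever $|y_b|\le N$.

**Lemma 4.** The game $V$ has the following properties.

1. Let $(P_a,P_b)$ be compactly supported. Suppose that no support point can gain more than $9\zeta$ by deviating to the corresponding side of $\mathcal B$. Then the supports lie in the cells, and the distributions of their labels form a $\delta$-equilibrium of $(A,B)$.
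2. Take any NE of $(A,B)$ and divide the probability of each action equally between its two sites. The result is a $5\zeta$-equilibrium of $V$ on $\mathbb R^2$.

*Proof.* We prove the first claim in three steps. Let $d_i$ be the largest $|y_i|$ in the support of $P_i$, and let $\bar y_i$ be the mean of $P_i$.

*The supports lie in $\mathcal B$.* Comparing an extreme support point with $0$ gives

$$-1\le d_a\big(-\tfrac52d_a+d_b+L_0\big),$$

so $d_a\le\frac25(d_b+L_0+1)$. The same comparison for $b$ then gives

$$-1\le d_b\big(-\tfrac72d_b+3d_a+L_0\big)-\Lambda(d_b-n-1)_+\le3L_0d_b-\Lambda(d_b-n-1)_+ .$$

If $d_b\ge n+2$, the last expression is at most $-2d_b$, which is impossible. So $d_b<n+2$.

Now use $V_a\le W_a+2\zeta$ and compare with $0$ once more. This gives $2(d_a-7n^2-1)_+^2\le12nd_a+1$, whence $d_a\le30n^2$. Consequently $(P_a,P_b)$ is a $\zeta'$-equilibrium of $W$ on $\mathcal B$, with $\zeta'=13\zeta\le\gamma$.

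*The means are small.* Suppose that reflecting any support point through $0$ lowers its expected $f_2$ or $f_4$ term by at most $\chi\in[0,\gamma]$. We claim that

$$|\bar y_a|,\ |\bar y_b|\le\chi+\zeta'. \tag{11}$$

Assume first that $\bar y_b>\chi+\zeta'$. Since $f_1$ is even, comparing a support point $y_a$ with $-y_a$ gives $8y_a\bar y_b\le\chi+\zeta'$, so $y_a<1/8$. Any point of $[-1/2,1/8)$ is worse than the site $-7n$ by at least $H-\gamma>\zeta'$. Hence $\bar y_a<-1/2$.

The same argument applies to either sign and either player. If $|\bar y_b|>\chi+\zeta'$, then $|\bar y_a|>1/2$ and the means have opposite signs. If $|\bar y_a|>\chi+\zeta'$, then $|\bar y_b|>1/2$ and the means have the same sign, because the coefficient $37$ is positive. Either hypothesis implies the other, and their conclusions are incompatible. This proves (11).

*Decoding.* Apply (11) with $\chi=\gamma$. The expected bilinear terms on $\mathcal B$ are then at most $240n^2\gamma=0.24H$ in absolute value. A site earns at least $0.76H$, while a point outside the cells earns at most $0.24H+\gamma$. Hence both supports lie in the cells.

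By (10), reflection now leaves the $f_2$ and $f_4$ terms unchanged, so (11) holds with $\chi=0$. Let $q^a,q^b$ be the label distributions. Compare a support point labeled $l$ with a site labeled $l''$. The function $f_1$ is maximal at that site, so

$$\gamma\big[(\tilde Aq^b)_{l''}-(\tilde Aq^b)_l\big]\le\zeta'+240n^2\zeta'\le\gamma\delta/2 .$$

The same bound holds for $b$. Undoing the rounding costs at most $2\zeta\le\delta/2$, which proves the first claim.

For the second claim, both means are zero. In $W$, a point in a cell labeled $l$ earns company $a$ at most $H+\gamma(\tilde Aq^b)_l$, with equality at the site. Points outside the cells earn at most $\gamma<H$. The same holds for $b$, so the profile is a $\zeta$-equilibrium of $W$. Passing to $V$ adds at most $4\zeta$ for all deviations except those with $|y_b|>N$. These are worse than $y_b=0$, since $L_0|y_b|<\Lambda(|y_b|-n-1)$. ∎

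We can now prove the main result.

**Theorem 1.** Let $A,B\in[0,1]^{n\times n}$ be rational and let $1/\delta$ be a positive integer. In time polynomial in the input size and $1/\delta$, one can construct a city, acquisition costs $k_a\in(0,1)$ and $k_b\in(8,9)$, an accuracy $\eta>0$, and efficiently computable labelings $\pi_a,\pi_b:[0,L]\to[n]$ such that:

1. The label distributions of every $\eta$-equilibrium of the fleet game form a $\delta$-equilibrium of $(A,B)$.
2. Every NE of $(A,B)$ is the pair of label distributions of some $\eta$-equilibrium of the fleet game.

All parameters, including $\eta$, are rational. Their numerators and denominators, and the number of regions, are bounded by a polynomial in $n/\delta$.

*Proof.* Apply Lemma 3 to the functions $F_\ell$ constructed above. Choose an integer $M=O(n^3)$ as in that lemma, also bounding $30n^2$ and the sum of the Lipschitz constants of the $F_\ell$. Decrease $\rho$ so that $2C\rho\le1/4$, and take $\rho_2$ from Lemma 2 for $\rho_1=\rho/2$. Set

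$$h=\frac{\zeta}{C'M^3},\qquad\eta=7\zeta h^2,$$

where $C'$ is a sufficiently large absolute integer. Label each fleet by the label of the site nearest to its local coordinate.

There are $O(n^2/\zeta)$ suburbs. Their sizes and offsets have a common denominator polynomial in $n/\delta$, which gives the claimed size bounds. Since $F_1$ has a breakpoint, a suburb of type 1 is present. For large $C'$, Lemma 2 applies, $S^0\le\rho/2$, $\eta\le\rho_2$, $4M\le\rho/h$, and $Ch(4M)^3\le\zeta$.

We need one more localization estimate. Let $M\le d\le\rho/h$, suppose that $P_{-i}$ is supported on $|y_{-i}|\le d$, and let $y_i$ be an $\eta$-best response with $|y_i|=d$. The expected quadratic part of (6) peaks at $-\bar y_b/5$ for $a$ and at $-3\bar y_a/7$ for $b$. Moving from $y_i$ to this peak raises that part by at least $d^2$. The $F_\ell$ terms change by at most $2Md$. By (7),

$$d^2\le2Md+2Chd^3+1\le3Md+d^2/4,\qquad\text{so}\qquad d\le4M. \tag{12}$$

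Now take an $\eta$-equilibrium. By Lemma 2, it is supported on $\|y\|\le\rho/h$. Applying (12) to a support point of largest modulus shows that it is supported on $\|y\|\le4M$. This set contains $\mathcal B$, and the error in (7) is at most $\zeta h^2$ on it. Thus no support point gains more than $9\zeta$ in $V$ by deviating within $\mathcal B$. Lemma 4 gives the first claim.

For the second claim, take the profile from Lemma 4. It is supported within $O(Mh)\le\rho_2$ of $X^*$. By Lemma 2 and (12), every exact best response to it has $|y_i|\le4M$. By (7), its support points are within $(5\zeta+2\zeta)h^2=\eta$ of optimal. ∎

**Corollary 1.** For every $n$, there is a city with $\mathrm{poly}(n)$ regions, together with acquisition costs, in which each company randomizes over at least $n$ fleet sizes in every equilibrium.

*Proof.* Take $A=I$, $B=\mathbf 1\mathbf 1^T-I$ and $\delta=1/(4n^2)$. In a $\delta$-equilibrium, $\max_lq^b_l\le\min_lq^a_l+2\delta$. Since $\min_l q^a_l\le1/n\le\max_l q^b_l$, every entry of both vectors is at least $1/(2n)$. ∎

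**Corollary 2.** Given a city, $k_a$, $k_b$ and $\eta>0$, with all numerators and denominators written in unary, computing an $\eta$-equilibrium of the fleet game is PPAD-complete. The same holds for weak $\eta$-equilibria.

*Proof.* For membership, Lemma 1 shows that the profits are Hölder continuous with a polynomially bounded constant. The operator $-g$ has polynomially bounded Lipschitz constant and inverse monotonicity modulus. The projection method for strongly monotone variational inequalities [15, Sec. 12.1] therefore evaluates $\Pi_i$ to inverse-polynomial accuracy in polynomial time. A fine enough grid of polynomial size gives a bimatrix game whose equilibria are $\eta$-equilibria of the fleet game, and bimatrix equilibrium belongs to PPAD.

For hardness, finding a weak $1/n$-equilibrium of an $n\times n$ game with payoffs in $[0,1]$ is PPAD-hard [13]. Apply Theorem 1 with $\delta=1/(2n)$. This settles the first notion of equilibrium.

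For the weak notion we use a standard trimming argument. In a weak $\eta'$-equilibrium, fleets that are more than $\sqrt{\eta'}$ from optimal have probability at most $\sqrt{\eta'}$. Profits in the constructed cities are $O(1)$, so conditioning these fleets away gives an $O(\sqrt{\eta'})$-equilibrium. If $\eta'$ is a small enough constant multiple of $\eta^2$, Theorem 1 applies to it. The untrimmed label distributions are within $\sqrt{\eta'}$ of the trimmed ones in total variation, so they form a weak $1/n$-equilibrium. ∎

**Remark 1.** With the same input convention, the membership proof computes a near-optimal fleet against any known rival fleet in polynomial time. Thus the entrant's problem from [1] is tractable. Hardness appears when both companies choose.

### B. Two-region case

The construction above uses many regions and unequal acquisition costs. Pure equilibria can fail without either. Let $\mathcal J=\{1,2\}$, $c_1=c_2=c$ and $k_a=k_b=0$; a common acquisition cost can be included in $c$. Write $v_j=\beta_j/\varepsilon_j$.

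**Lemma 5.** Suppose that $v_1,v_2>c$. In any pure equilibrium, $X_a=X_b$ and both companies serve both regions. Their common shadow value satisfies $0\le\lambda<\min_jv_j-c$ and

$$\frac\lambda{c+\lambda}=\frac{2(e_2-e_1)^2\,\varrho}{(1+e_1)(1+e_2)(1+\varrho)\big(1+2e_2+\varrho(1+2e_1)\big)}, \tag{13}$$

where $e_j\in(0,1)$ solves $v_je_j(1+e_j)=2(c+\lambda)$ and $\varrho=\varepsilon_2v_1e_1^2/(\varepsilon_1v_2e_2^2)$.

*Proof.* Let $X$ be a pure equilibrium with $X_a\ge X_b$.

*Both regions are served.* Suppose that region $j$ is empty, and let $a$ add $s$ vehicles. The rival's allocation to the other region cannot grow, and its allocation to $j$ is $o(1)$ as $s\to0$, by Lemma 1. By placing the new vehicles in $j$, company $a$ gains at least $s(v_j-c-o(1))>0$, a contradiction.

Also $X_b>0$. Otherwise $a$ earns a positive profit, some $p_j$ is positive, and $b$ gains by entering with a small fleet. By (2), $\lambda_a\le\lambda_b$ and $a$ serves both regions.

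Near $X$, the allocation follows one of two patterns. It is *shared* if $b$ serves both regions, and *nested* if $b$ serves only one region $j$. By (3), the equality conditions of each pattern that is valid at $X$ define a smooth local solution. Along either pattern,

$$d\Pi_i=\lambda_i\,dX_i-\sum_l\frac{x^i_l}{w_l}\,dx^{-i}_l. \tag{14}$$

Write $\Pi_i'$ for the derivative in $X_i$ along a pattern. We show that

$$X_a>X_b\quad\Longrightarrow\quad\Pi_b'>\Pi_a'\ \text{ along either pattern.} \tag{15}$$

*Nested pattern.* Here $\Pi_a'=\lambda_a$. Differentiating the equality of the two marginal profits of $a$, and using (3), gives

$$\frac{\partial x^a_j}{\partial X_b}\le\frac{(x^a_j-x^b_j-\varepsilon_j)_+}{2(x^b_j+\varepsilon_j)} .$$

Since $x^a_j-x^b_j=w_j(\lambda_b-\lambda_a)$, (14) yields $\Pi_b'\ge\lambda_b-(\lambda_b-\lambda_a)/2>\lambda_a$.

*Shared pattern.* Put $Z=X_a+X_b$, $\Delta=X_a-X_b$, $t_\lambda=\lambda_a+\lambda_b$, $w=w_1+w_2$ and $e_j=\varepsilon_j/t_j$. As in [1], adding the two conditions (2) gives

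$$2p_j-(t_j-\varepsilon_j)/w_j=t_\lambda .$$

The left side has derivative $-(1+2e_j)/w_j$ in $t_j$. Hence $t_1,t_2$ and $t_\lambda$ depend only on $Z$, with

$$t_\lambda'=-\Big(\sum_l\frac{w_l}{1+2e_l}\Big)^{-1}<-\frac1w,\qquad t_j'=-\frac{w_j\,t_\lambda'}{1+2e_j}>0 .$$

Subtracting the two conditions gives $x^a_j-x^b_j=w_j\Delta/w$. Therefore

$$\Pi_a+\Pi_b=Q(Z),\qquad\Pi_a-\Pi_b=\Delta\,\bar p(Z),$$

where $Q=\sum_j(t_j-\varepsilon_j)p_j$ and $\bar p=\sum_jw_jp_j/w=(t_\lambda+Z/w)/2$. Since $2\bar p'=t_\lambda'+1/w-Zw'/w^2<0$, we obtain $\Pi_b'-\Pi_a'=-\Delta\bar p'>0$. This proves (15).

*The fleets are equal.* Suppose that $X_a>X_b$. If only one pattern is valid at $X$, then $\Pi_a'=\Pi_b'=0$, contrary to (15).

Otherwise $b$ serves only region $j$ and is on the verge of entering the other region $j'$, so $p_j>\lambda_b=p_{j'}$. Let $\sigma=\partial x^b_{j'}/\partial X_a$ along the shared pattern. By (14), $\Pi_a'$ is $\lambda_a+\sigma(p_j-p_{j'})$ along that pattern and $\lambda_a$ along the nested one.

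If $\sigma\ne0$, changing $X_a$ in the direction of the sign of $\sigma$ leads to the shared pattern, and the opposite change leads to the nested pattern. The two one-sided rates of gain sum to $|\sigma|(p_j-p_{j'})>0$, so one change is profitable. If $\sigma=0$, optimality of $X_a$ gives $\Pi_a'=0$ along both patterns. Then (15) shows that $b$ gains by expanding. Both cases are impossible, so $X_a=X_b$.

*The scalar equation.* Both companies now serve both regions, and (2) gives $v_je_j(1+e_j)=2(c+\lambda)$. The margins are

$$m_j=p_j-\lambda=(c+\lambda)\frac{1-e_j}{1+e_j}.$$

Moreover, $Q'=\sum_jt_j'(\lambda-m_j)$ and $\bar p=\lambda+\sum_jw_jm_j/w$. The first-order condition $Q'+\bar p=0$ thus reads

$$2\lambda=(m_1-m_2)\Big(t_1'-\frac{w_1}w\Big).$$

Substituting $t_1'$, $m_j$ and $w_2/w_1=\varrho$ gives (13). Its right side is nonnegative and $c+\lambda>0$, so $\lambda\ge0$. Finally, $\lambda<p_j<v_j-c$. ∎

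**Theorem 2.** Consider identical companies and two regions with a common charging cost $c$. Fix $\beta_1,\varepsilon_1,\varepsilon_2$ with $\beta_1/\varepsilon_1>c$. There is $\theta_0>0$ such that the fleet game has no pure equilibrium whenever $c<\beta_2/\varepsilon_2<c+\theta_0$.

*Proof.* Otherwise there are pure equilibria along a sequence $v_2\downarrow c$. By Lemma 5, $\lambda\to0$ and $e_2\to1$, while $e_1$ has a limit in $(0,1)$ and $\varrho$ has a positive finite limit. The left side of (13) tends to zero and the right side to a positive number, a contradiction. ∎

**Remark 2.** If the marginal region is empty, either company wants to add vehicles for it. If both companies serve it, an extra vehicle pushes rival vehicles back into the valuable region, and both want to shrink. Unequal fleets cannot resolve this conflict, because by (15) the smaller company always has the stronger incentive to grow.

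## IV. Numerical example

The range in Theorem 2 need not be narrow. Take

$$\beta=(20000,\ 8800),\qquad\varepsilon=(10,\ 800),\qquad c=10,\qquad k_a=k_b=0 .$$

The first vehicle in region 2 earns $v_2=11$, which is ten percent above its cost. By Lemma 5, a pure equilibrium would have $0\le\lambda<1$, so the left side of (13) would be below $1/11$. On this range,

$$0.0099\le e_1\le0.0109,\qquad0.938\le e_2\le1,\qquad1.4\le\varrho\le2 .$$

The right side of (13) is therefore at least

$$\frac{0.927^2}{1.011}\cdot\frac1{3/\varrho+4.022+1.022\varrho}>0.11 .$$

Hence this city has no pure equilibrium in fleet sizes, although every pair of fleets has a unique equilibrium allocation. By Lemma 1 a mixed equilibrium exists, and at least one company must randomize in it.

## V. Conclusions

Uniqueness of the allocation equilibrium does not make fleet sizing predictable. With two companies that have different acquisition costs, the fleet game can simulate any bimatrix game to a prescribed tolerance. Unless PPAD has polynomial-time algorithms, no method computes its equilibria in time polynomial in the number of regions, the magnitudes of the data, and the inverse accuracy. Even identical companies in a two-region city may have no pure equilibrium.

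Theorem 1 is a worst-case statement. Its cities are specially designed, the simulated game occupies a narrow range of fleet sizes, and the required accuracy is inverse polynomial. The absolute constant obtained from Lemma 2 is not made explicit. We have not determined whether hardness persists for identical companies or for a uniform charging cost. It would also be useful to know which restrictions on charging prices, or which rules on the disclosure of fleet sizes, restore a unique pure equilibrium.

## References

[1] M. Maljkovic, G. Nilsson, and N. Geroliminis, "A Blotto game approach to ride-hailing markets with electric vehicles," in *European Control Conference*, 2024, pp. 2877–2882. arXiv:2403.16755.

[2] M. Maljkovic, G. Nilsson, and N. Geroliminis, "Resource-splitting games with Tullock-based lossy contests," arXiv:2507.13853, 2025.

[3] R. Chen and N. Geroliminis, "Strategic dispatching equilibrium under competition in multi-regional ride-hailing markets," arXiv:2609.09493, 2026.

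[4] R. Chandan, K. Paarporn, M. Alizadeh, and J. R. Marden, "Strategic investments in multi-stage General Lotto games," in *IEEE Conference on Decision and Control*, 2022, pp. 4444–4448.

[5] Y. Liu, B. Ni, W. Shen, Z. Wang, and J. Zhang, "Stackelberg vs. Nash in the lottery Colonel Blotto game," arXiv:2410.07690, 2024.

[6] S. P. Anderson and R. D. Fischer, "Multi-market oligopoly with production before sales," *Journal of Industrial Economics*, vol. 38, 1989.

[7] S. S. Reynolds and B. J. Wilson, "Bertrand–Edgeworth competition, demand uncertainty, and asymmetric outcomes," *Journal of Economic Theory*, vol. 92, 2000.

[8] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li, and H. Xu, "The complexity of Tullock contests," arXiv:2412.06444, 2024.

[9] M. Bichler and A. Ghosh, "The complexity of multiplayer Colonel Blotto games with player-specific values," arXiv:2609.30019, 2026.

[10] M. Bichler and A. Ghosh, "The complexity of discrete Colonel Blotto games," arXiv:2612.00487, 2026.

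[11] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[12] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM Journal on Computing*, vol. 39, no. 1, 2009.

[13] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, vol. 56, no. 3, 2009.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.

[15] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
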